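# When Is Every Ramsey-Euler Policy Optimal in the Stochastic Growth Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the Ramsey-Euler equation of the one sector stochastic growth model, with no continuity, monotonicity or transversality requirement, has the optimal policy as its only interior measurable solution. We assume that production is smooth and increasing in a bounded shock, whose density is bounded, continuous and positive inside its support. Utility satisfies the Inada conditions, and marginal utility grows at most polynomially near zero. Then non-optimal solutions exist if, and only if, optimal investment is sufficiently small at one of two explicit output levels, in which case there is a continuum of them. With logarithmic utility, discount factor $\rho$, production function $rx^\alpha$ and $r\in[a,b]$, every solution is optimal exactly when $b/a>(\alpha\rho)^{-\alpha}$. Truncating the state space at the maximum sustainable stock, or discretizing the shock finely, brings non-optimal solutions back.

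**Keywords:** Stochastic growth, Euler equation, transversality condition, uniqueness, over-accumulation.

**JEL Classification:** C6, D9, O41.

## 1 Introduction

The stochastic growth model of Brock and Mirman (1972) is usually studied through its Ramsey-Euler equation, a functional equation for consumption in terms of current output. An interior solution is called a *Ramsey-Euler policy*. Since the equation is only a first order condition, something is normally added to it to ensure optimality. In Mirman and Zilcha (1975), this is a transversality condition. Mitra and Roy (2017) showed that continuity of the policy will do instead, as will monotonicity of both consumption and investment.

Mitra and Roy also showed that continuity cannot simply be dropped, by exhibiting a discontinuous Ramsey-Euler policy. Their example, however, has no uncertainty. This leaves a natural question. When shocks are present, the equation averages marginal utility over a range of future outputs. Can this averaging eliminate all non-optimal solutions, so that nothing needs to be added to the equation?

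We show that it can, and we identify exactly when it does for shocks with a regular density. Let $k$ and $K$ be the largest stocks that can be sustained under the worst and the best shock. We first prove that a Ramsey-Euler policy is optimal as soon as its marginal utility is integrable near these two points. Our main result then determines when a singularity at either point can occur. It gives two inequalities, each involving optimal investment at a single output level. A non-optimal Ramsey-Euler policy exists if, and only if, at least one of them holds.

The argument rests on a simple observation. If marginal utility is not integrable near some output level, no investment can be chosen that puts this level inside the range of next period's output. A whole band of investment levels is therefore excluded, and the band widens with the range of the shock. A Ramsey-Euler policy always invests at least the optimal amount and less than current output, so it can jump over the band only if the band is narrow. The harder part is the converse, which requires constructing a solution on the whole state space whenever the jump is possible.

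The existing results known to us impose regularity on the candidate policy. Mitra and Roy (2022) treat unproductive and unbounded technologies, and add lower bounds on the propensity to consume to continuity or monotonicity. The time iteration literature proves uniqueness, for various related models, within classes of continuous or monotone functions; see Coleman (1991), Morand and Reffett (2003), Li and Stachurski (2014) and Ma, Stachurski and Toda (2020). We are not aware of an earlier characterization of uniqueness among all measurable policies, or of the threshold in the size of the shock that emerges from it.

Section 2 describes the model. Section 3 states the results and gives two examples, and Section 4 proves the theorems. Section 5 considers truncation and discretization, and Section 6 concludes. Auxiliary proofs are in Section 7.

## 2 The Model

At each date $t\ge0$, output $y_t$ is divided between consumption $c_t\ge 0$ and investment $x_t\ge0$, with $c_t+x_t\le y_t$ and $y_{t+1}=f(x_t,r_{t+1})$. The shocks are i.i.d., with distribution $F$ and compact support $I\subset\mathbb R$. The agent chooses an adapted process to maximize $E\sum_t\rho^tu(c_t)$, where $0<\rho<1$.

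### 2.1 Production

Write $f'=\partial f/\partial x$, $\ell(x)=\inf_{r\in I}f(x,r)$ and $h(x)=\sup_{r\in I}f(x,r)$. The first two assumptions are those of Mitra and Roy (2017).

**(T.1)** Each $f(\cdot,r)$ is continuous and concave on $\mathbb R_+$, with $f(0,r)=0$, and is differentiable on $\mathbb R_{++}$, with $f'>0$. Each $f(x,\cdot)$ is Borel measurable.

**(T.2)** $h(x)<x$ for all large $x$, and $\lim_{x\downarrow0}\ell(x)/x>1$.

Our two theorems also require the shocks to be regular.

**(D)** $I=[a,b]$ with $a<b$, and $F$ has a density $g$ that is bounded, continuous and positive on $(a,b)$. The function $f$ is continuously differentiable on $\mathbb R_{++}\times[a,b]$, with $\partial f/\partial r>0$.

Uniform, triangular and truncated lognormal distributions all have such densities.

### 2.2 Preferences

**(U.1)** $u$ is continuously differentiable and strictly concave on $\mathbb R_{++}$, with $u'>0$, and $u(0)=\lim_{c\downarrow0}u(c)\ge-\infty$.

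**(U.2)** $u'(0+)=\infty$ and $u'(\infty)=0$.

**(U.3)** For some $\gamma>0$, $c^\gamma u'(c)$ is bounded on $(0,1]$.

All CRRA functions qualify. We maintain (T.1), (T.2), (U.1) and (U.2) throughout, and state (D) and (U.3) where they are needed. Let $\varphi$ be the inverse of $u'$, with $\varphi(\infty)=0$.

### 2.3 The Optimal Consumption Function

A *consumption function* is a Borel function $c$ on $\mathbb R_+$ with $0\le c(y)\le y$. Its investment function is $x(y)=y-c(y)$, and its marginal utility is $m(y)=u'(c(y))$. It is *interior* if $0<c(y)<y$ for all $y>0$. It is *optimal* if it generates an optimal process from every initial stock.

For any Borel function $m\ge0$, put
$$Qm(x)=\rho\int_I m(f(x,r))f'(x,r)\,dF(r),\qquad x>0.$$
A *Ramsey-Euler policy* is an interior consumption function such that
$$m(y)=Qm(x(y))\quad\text{for all }y>0.\tag{RE}$$
Equivalently, $Y_m(x(y))=y$, where $Y_m(x)=x+\varphi(Qm(x))$.

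We use the following known facts (Mitra and Roy 2017, Theorem 1 and the discussion after it; see also Kamihigashi 2007, Theorem 2.1). There is a unique optimal consumption function $c^*$. It is a Ramsey-Euler policy, and both $c^*$ and its investment function $x^*$ are continuous and strictly increasing. Any Ramsey-Euler policy with non-decreasing consumption and investment equals $c^*$.

Write $m^*=u'\circ c^*$. The function $Y_{m^*}$ is finite and strictly increasing, and $Y_{m^*}(x^*(y))=y$. In particular, $x^*(y)\to\infty$ as $y\to\infty$.

## 3 Main Results

### 3.1 Some definitions

Assume (D), so that $\ell=f(\cdot,a)$ and $h=f(\cdot,b)$. By concavity and (T.2), these functions have unique positive fixed points,
$$\ell(k)=k,\qquad h(K)=K,\qquad k<K.$$
Each function lies above the diagonal between zero and its fixed point, and below it afterwards.

Let $L>K$ be the investment that just guarantees an output of $K$, so that $\ell(L)=K$. Define
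$$H=\rho\int_I u'(f(L,r)-K)f'(L,r)\,dF(r),\qquad \hat y=L+\varphi(H).\tag{1}$$
If $\ell$ never reaches $K$, put $L=\hat y=\infty$.

When $H$ is finite, $\hat y$ is the output at which an agent who must invest $K$ tomorrow would choose to invest $L$ today. If $L<\infty$, $u(0)=-\infty$ and $g$ is bounded away from zero, then $H=\infty$ and $\hat y=L$.

### 3.2 Main Result: When the Equation Is Sufficient

**Theorem 1.** *Assume (D) and (U.3). A non-optimal Ramsey-Euler policy exists if, and only if, at least one of the following conditions holds:*

**(C.1)** $h(x^*(k))\le k$;

**(C.2)** $\hat y<\infty$ *and* $x^*(\hat y)<K$.

*If either holds, there is a continuum of non-optimal Ramsey-Euler policies.*

Condition (C.1) says that an optimally managed economy starting from $k$ never rises above $k$. Condition (C.2) says that optimal investment at $\hat y$ falls short of the maximum sustainable stock. Assumption (U.3) is used only to construct policies under (C.1).

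Whether or not these conditions hold, continuity needs to be checked at only two points.

**Theorem 2.** *Assume (D). A Ramsey-Euler policy is optimal if, and only if, its marginal utility is Lebesgue integrable on a neighborhood of $k$ and on a neighborhood of $K$. In particular, it is optimal if it is continuous at $k$ and $K$.*

The next result, proved in the Appendix, can be applied without knowing $x^*$.

**Corollary 1.** *Assume (D) and (U.3).*

*(i) Every Ramsey-Euler policy is optimal if $\rho Ef'(k,r)\ge1$ and, in addition, either $L=\infty$ or $u'(L-K)\le\rho u'(K)Ef'(K,r)$.*

*(ii) A non-optimal Ramsey-Euler policy exists if some $x_1\in(0,k)$ satisfies $\rho Ef'(x_1,r)\le1$ and $h(k+x_1-\ell(x_1))\le k$.*

Thus small noise is never enough. Fix $f$ and $a$, and choose $x_1<k$ with $\ell'(x_1)<1$. Both inequalities in (ii) then hold once $b$ is close to $a$.

Large noise can be enough for any admissible utility function. If $f(x,r)=rx^\alpha$ with $0<\alpha<1$, the inequalities in (i) become
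$$\alpha\rho Er\ge a,\qquad u'\big(K(b/a)^{1/\alpha}-K\big)\le\alpha\rho u'(K)Er/b.$$
They hold for all small $a>0$ if $b$ is fixed and $Er$ stays bounded away from zero.

### 3.3 Two Examples

**Example 1.** Let $u(c)=\ln c$ and $f(x,r)=rx^\alpha$, with $0<\alpha<1$, $a>0$ and any density allowed by (D). Then $x^*(y)=\alpha\rho y$, and
$$h(x^*(k))=(b/a)(\alpha\rho)^\alpha k,\qquad L=(b/a)^{1/\alpha}K.$$
So (C.1) holds exactly when $b/a\le(\alpha\rho)^{-\alpha}$. Since $\hat y\ge L$, (C.2) implies $\alpha\rho L<K$, which implies (C.1). Hence
$$\text{every Ramsey-Euler policy is optimal}\iff b/a>(\alpha\rho)^{-\alpha}.$$
The shape of the density plays no role. For $\alpha=1/3$ and $\rho=0.96$, the threshold is about $1.46$. At the threshold, (C.1) holds and (C.2) fails. ■

**Example 2.** Let $u(c)=\ln c$ and $f(x,r)=\theta x+r\sqrt x$, with $\rho\le\theta<1$ and $r$ uniform on $[a,b]\subset\mathbb R_{++}$. Here $\hat y=L$ and $\theta L<\ell(L)=K$. With logarithmic utility, $x^*(y)\le\rho y$ (see the Appendix). Thus (C.2) holds, and non-optimal policies exist however dispersed the shock is.

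If $\theta=\rho=1/2$ and $[a,b]=[1,11]$, then $k=4$ and $\rho Ef'(k,r)=1$. By (4) below, (C.1) fails. So neither condition in Theorem 1 implies the other. ■

## 4 Proof of Main Results

We begin with two lemmas that do not require (D). Their proofs, given in the Appendix, adapt arguments of Mitra and Roy (2017). The second removes the monotonicity hypothesis from their Lemma 2, under our assumption (U.2).

**Lemma 1.** *Every Ramsey-Euler policy satisfies $c\le c^*$.*

**Lemma 2.** *A Ramsey-Euler policy that is bounded away from zero on every compact subset of $\mathbb R_{++}$ is optimal.*

For the rest of this section, assume (D). The change of variable $z=f(x,r)$ gives
$$Qm(x)=\int m(z)q(x,z)\,dz,\qquad q(x,f(x,r))=\frac{\rho f'(x,r)g(r)}{\partial f(x,r)/\partial r}.\tag{2}$$
The kernel $q$ is continuous and positive on the open set $\{\ell(x)<z<h(x)\}$, and we set it to zero elsewhere. It is bounded when $x$ ranges over a compact subset of $\mathbb R_{++}$.

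By dominated convergence, $x\mapsto q(x,\cdot)$ is continuous in $L^1$. Hence $Qm$ is continuous on any compact interval for which $m$ is bounded on the attainable outputs. A uniformly bounded family of such functions $m$ gives an equicontinuous family $Qm$.

### 4.1 Proof of Theorem 2

Only sufficiency needs proof. Let $c$ be a non-optimal Ramsey-Euler policy, and define
$$Z=\{z>0:c(y_n)\to0\text{ for some }y_n\to z\},$$
$$N=\{z>0:m\text{ is not integrable on any neighborhood of }z\}.$$
Then $N\subset Z$, and $N$ is closed in $\mathbb R_{++}$. By Lemma 2, $Z$ is non-empty. Since $Qm(x(y))$ is finite, (2) implies
$$N\cap\big(\ell(x(y)),h(x(y))\big)=\emptyset\quad\text{for every }y>0.\tag{3}$$

Let $z\in Z$, with $y_n\to z$ and $c(y_n)\to0$. Then $x(y_n)\to z$, so (3) shows that $N$ does not meet $(\ell(z),h(z))$. On the other hand, $N$ must meet $[\ell(z),h(z)]$. Otherwise $m$ would be integrable on a neighborhood of this interval and $Qm$ would be bounded near $z$, whereas $Qm(x(y_n))=m(y_n)\to\infty$. Therefore $\ell(z)\in N$ or $h(z)\in N$. In particular, $N$ is non-empty.

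Every $z\in(k,K)$ lies in $(\ell(z),h(z))$, so $N$ does not meet $(k,K)$.

Suppose that $N$ meets $(0,k]$, and let $z$ be its largest element there. If $z<k$, both $\ell(z)$ and $h(z)$ lie in $(z,K)$. One of them belongs to $N$, which is impossible. Thus $k\in N$.

Otherwise $N$ has a smallest element $z\ge K$. If $z>K$, both $\ell(z)$ and $h(z)$ lie in $(k,z)$, which is again impossible. Thus $K\in N$. ■

### 4.2 Proof of Theorem 1: Necessity

Let $c$ be a non-optimal Ramsey-Euler policy. By Theorem 2, $k\in N$ or $K\in N$.

*Case (i): $k\in N$.* Since $x(k)<k$, we have $\ell(x(k))<k$. By (3), $h(x(k))\le k$, and Lemma 1 gives (C.1).

*Case (ii): $K\in N$.* By (3), every $y$ satisfies $x(y)\le K$ or $\ell(x(y))\ge K$. As $x(y)\ge x^*(y)\to\infty$, the second possibility occurs. So $L$ is finite, and investment never lies in $(K,L)$.

Let $y_1=\inf\{y:x(y)\ge L\}$. Then $y_1\ge L$ and $h(y_1)<y_1$. Hence there are points $y$, arbitrarily close to $y_1$, with $x(y)\ge L$ and $h(y)<y_1$. For such a point and $r>a$, the output $z=f(x(y),r)$ lies in $(K,y_1)$. Thus $x(z)\le K$, and
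$$m(z)\le u'(z-K)\le u'(f(L,r)-K).$$
Since $f'(x(y),r)\le f'(L,r)$, (RE) yields $m(y)\le H$. Therefore $y\ge L+\varphi(H)=\hat y$, and so $y_1\ge\hat y$. It follows that $x^*(y)\le x(y)\le K$ for all $y<\hat y$, whence $x^*(\hat y)\le K$.

Suppose that $x^*(\hat y)=K$, and let $y_n\uparrow\hat y$. Then $x_n=x(y_n)\to K$, and
$$Qm(x_n)=m(y_n)\to u'(\hat y-K)=m^*(\hat y)=Qm^*(K).$$
Thus $Q(m-m^*)(x_n)\to0$. As $m\ge m^*$, Fatou's lemma gives $m=m^*$ almost everywhere on $(\ell(K),K)$. Also $\ell(K)\notin N$, since $\ell(K)\in(k,K)$. Consequently $Qm$ is bounded on $[K-\varepsilon,K]$ for some $\varepsilon>0$.

But $K\in Z$, so there are $y_n'\to K$ with $x(y_n')\to K$ and $Qm(x(y'_n))\to\infty$. These investments avoid $(K,L)$, so they eventually lie in $[K-\varepsilon,K]$. This contradiction establishes (C.2). ■

### 4.3 Proof of Theorem 1: Sufficiency of (C.1)

We construct policies that treat $k$ as a floor on investment once output exceeds it, much like the natural borrowing limit in Aiyagari (1994). The following lemma, proved in the Appendix, describes a one period choice with a floor.

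**Lemma 3.** *Let $G\ge0$ be finite and non-increasing on $J=(z,\infty)$ or $J=(z,\bar z]$. For $y\in J$, put*
$$SG(y)=\inf_{z<x<y}\max\{u'(y-x),G(x)\}.$$

*(a) $SG$ is non-increasing, $S$ is order preserving, and $S(G+t)\le SG+t$ for constants $t\ge0$. Also $u'(y-z)\le SG(y)\le\max\{u'(y-z),G(z+)\}$.*

*(b) $SG(y)=u'(y-X(y))$, where $z\le X(y)<y$, and $X$ is continuous and non-decreasing.*

*(c) If $G$ is continuous and $G(z+)=\infty$, then $X(y)>z$ and $SG(y)=G(X(y))$.*

*(d) If such functions $G_n$ converge pointwise to $G$, then $SG_n\to SG$ pointwise.*

**Step 1: A contraction.** Under (C.1), $f(x^*(k),r)<k$ for $r<b$. Hence (RE) for $c^*$ at $k$ gives $m^*(k)>m^*(k)\rho Ef'(x^*(k),r)$. By concavity,
$$\beta:=\rho Ef'(k,r)<1.\tag{4}$$

Let $\mathcal M$ be the set of finite, non-negative, non-increasing functions on $(k,\infty)$. Investment above $k$ produces output above $k$, so $Q$ maps $\mathcal M$ into the continuous members of $\mathcal M$. Put $T=S\circ Q$, with floor $z=k$. Then $T$ is order preserving, and
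$$T(m+t)\le Tm+\beta t\quad\text{for constants }t\ge0.\tag{5}$$

**Step 2: A first fixed point.** Let $w(y)=(y-k)^{-\gamma}$. By concavity, $\ell(k+s/2)-k\ge s[\ell(k+1/2)-k]$ for $0<s\le1$. Dominated convergence therefore gives
$$s^\gamma Qw(k+s/2)=\rho\int_I\Big(\frac{s}{f(k+s/2,r)-k}\Big)^\gamma f'(k+s/2,r)\,dF(r)\to0$$
as $s\downarrow0$, because $f(k,r)>k$ for $r>a$. Since $Qw$ is non-increasing, there is a constant $C$ with $Qw(k+s/2)\le s^{-\gamma}+C$ for all $s>0$.

By (U.3), choose $A$ such that $u'(s/2)\le A(s^{-\gamma}+1)$ for all $s>0$. Put
$$\bar m=Aw+B,\qquad B=\max\{A,\,AC/(1-\beta)\}.$$
Taking $x=k+s/2$ in the definition of $T\bar m(k+s)$ shows that $T\bar m\le\bar m$. By Tarski's theorem, $T$ has a fixed point $m^0$ in the complete lattice $\{m\in\mathcal M:m\le\bar m\}$.

**Step 3: Further fixed points.** We place a source near $k$, normalize at an interior point, and pass to the limit. This is the familiar way of constructing positive harmonic functions with a boundary pole (Martin 1941).

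Fix $z_0>k$ and put $z_{j+1}=(z_j+\ell(z_j))/2$, so that $z_j\downarrow k$. If $m\in\mathcal M$ and $m\ge Tm$, then
$$m(z_j)\ge Qm(z_j)\ge m(z_{j+1})\int_{\ell(z_j)}^{z_{j+1}}q(z_j,z)\,dz.$$
The integral is positive. Hence there are constants $C_j$, independent of $m$, with
$$m(z_j)\le C_j\,m(z_0).\tag{6}$$

Let $\mathcal M_0$ consist of those $m\in\mathcal M$ for which $m-m^0$ is non-negative and bounded. It is complete in the supremum distance. Let $\psi_n$ be the indicator function of $(k,k+1/n]$. By (5), for each $\tau\ge0$ the map $m\mapsto Tm+\tau\psi_n$ is a $\beta$-contraction of $\mathcal M_0$. Its fixed point $m_{n,\tau}$ is continuous in $\tau$, and $m_{n,0}=m^0$. Applying (6) with $z_j\le k+1/n$ shows that $m_{n,\tau}(z_0)\to\infty$ as $\tau\to\infty$.

Now fix any $v>m^0(z_0)$. Choose $\tau_n$ so that $m_n=m_{n,\tau_n}$ satisfies $m_n(z_0)=v$. By (6) and Helly's theorem, a subsequence converges pointwise to some $m\in\mathcal M$, with $m\ge m^0$ and $m(z_0)=v$. Along it, $Qm_n\to Qm$ by dominated convergence. Since $\psi_n\to0$ eventually at each point, Lemma 3(d) gives $m=Tm$.

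**Step 4: The floor does not bind.** If $Qm(k+)$ were finite, Lemma 3(a) would give
$$m(y)\le u'(y-k)+Qm(k+)\le m^0(y)+Qm(k+).$$
Then $m\in\mathcal M_0$, where $m^0$ is the only fixed point of $T$. This contradicts $m(z_0)=v$. Thus $Qm(k+)=\infty$.

By Lemma 3(b) and (c), the function $c=\varphi\circ m$ satisfies $k<x(y)<y$ and (RE) on $(k,\infty)$. Put $c=c^*$ on $[0,k]$. By (C.1), the optimal policy never leaves this interval, so (RE) holds on $(0,k]$ as well.

We have obtained a Ramsey-Euler policy with $c(k+)=0$, and it is therefore not optimal. Different values of $v$ give different policies. ■

### 4.4 Proof of Theorem 1: Sufficiency of (C.2)

Here the policy will consume very little on a sequence of intervals that approach $K$ from below.

Choose $\tilde y>\hat y$ with $x^*(\tilde y)<K$. By (1) and monotone convergence, there is $\xi\in(x^*(\tilde y),K)$ such that
$$L+\varphi\Big(\rho\int_I u'(f(L,r)-\xi)f'(L,r)\,dF(r)\Big)<\tilde y.\tag{7}$$

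**Step 1: A set of perturbations of $m^*$.** By concavity, $K-h(x)\le\lambda(K-x)$ on $[k,K]$, where $\lambda=(K-h(k))/(K-k)<1$. Choose $\sigma\in(0,1)$ with $\sigma^3>\lambda$, and $z_0<K$ with $z_0>\max\{k,h(\xi)\}$. Put $z_n=K-(K-z_0)\sigma^n$. Then $h(z_{n-1})>z_{n+2}$ for $n\ge1$.

For $n\ge1$, let $J_n=[z_n,z_{n+1})$ and $W_n=[z_{n-1},z_{n+1}]$. If $x\in W_n$ and $z\in[z_{n+1},z_{n+2}]$, then $\ell(x)<z<h(x)$. So $q$ has a lower bound $\varepsilon_n>0$ on this compact set of pairs. Let $\bar q$ be an upper bound on $q$ for $x\in[z_0,K]$.

Take any $M_1>0$, and choose $M_2,M_3,\dots$ successively so that
$$\varepsilon_nM_{n+1}>\max\{u'(z_n-z_{n-1}),\ m^*(z_n)+M_n/|J_n|\}.\tag{8}$$
Define
$$R_n=Qm^*(z_0)+\bar q\sum_{j:\,z_j\le h(z_{n+1})}M_j.$$
The sum is finite, since $h(z_{n+1})<K$.

Let $\mathcal E$ be the set of functions $e$ that vanish outside $[z_1,K)$ and satisfy
$$0\le e\le R_n\text{ on }J_n,\qquad\int_{J_n}e=M_n\qquad(n\ge1).$$
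We identify functions that agree almost everywhere. The set is non-empty, as $M_n/|J_n|<\varepsilon_nM_{n+1}\le R_n$. It is a convex, compact, metrizable subset of $\prod_nL^2(J_n)$, where each factor has its weak topology. For $e\in\mathcal E$,
$$\varepsilon_nM_{n+1}\le Q(m^*+e)\le R_n\quad\text{on }W_n.\tag{9}$$

**Step 2: The policy below $K$.** For $e\in\mathcal E$, write $Y^e=Y_{m^*+e}$. This function is continuous on $(0,K)$. By (8) and (9),
$$Y^e(z_{n-1})<z_n\le y<Y^e(y)\quad\text{for }y\in J_n.\tag{10}$$
Let $x_e(y)$ be the smallest solution of $Y^e(x)=y$ in $[z_{n-1},y]$. It is less than $y$, and is increasing in $y$ on $J_n$. Put
$$d_e(y)=u'(y-x_e(y))-m^*(y)=Q(m^*+e)(x_e(y))-m^*(y).$$
By (8) and (9), $M_n/|J_n|<d_e\le R_n$ on $J_n$. Hence there is a unique $t_n\in J_n$ with $\int_{z_n}^{t_n}d_e=M_n$. Define $\Phi e$ to be $d_e$ on the intervals $[z_n,t_n)$, and zero elsewhere. Then $\Phi$ maps $\mathcal E$ into itself.

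To see that $\Phi$ is continuous, let $e_j\to e$. By (2), $Qe_j\to Qe$ pointwise on $W_n$, and by equicontinuity the convergence is uniform. So $Y^{e_j}\to Y^e$ uniformly on $W_n$.

Fix $y\in J_n$. Every limit point of $x_{e_j}(y)$ solves $Y^e(x)=y$, and so is at least $x_e(y)$. If $y<y'\in J_n$, then $Y^{e_j}(x_e(y'))\to y'>y$, so $x_{e_j}(y)\le x_e(y')$ for large $j$. Thus $x_{e_j}(y)\to x_e(y)$ at every continuity point of the monotone function $x_e$.

It follows that $d_{e_j}\to d_e$ almost everywhere and boundedly on $J_n$. As $d_e$ is positive, the corresponding cutoffs $t_n$ converge too. Therefore $\Phi e_j\to\Phi e$ in each $L^2(J_n)$.

The Schauder-Tychonoff theorem now gives a fixed point $e$. Take the representative with $e=\Phi e$ at every point, and put $c=\varphi(m^*+e)$ on $(0,K)$.

Where $e(y)>0$, we have $x(y)=x_e(y)$, so (RE) holds by construction. Where $e(y)=0$, we have $x(y)=x^*(y)<\xi$. Next period's output is then below $h(\xi)<z_0$, where $c=c^*$, so (RE) again holds.

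**Step 3: The policy on $[K,\tilde y]$.** We have $Y^e(\xi)=Y_{m^*}(\xi)>\tilde y$, while $Y^e(z_0)<K$ by (10). For $y\in[K,\tilde y]$, let $x(y)$ be the smallest solution of $Y^e(x)=y$ in $[\xi,z_0]$. This is a monotone function of $y$, and hence is Borel. Next period's output is below $K$, so (RE) holds. Moreover,
$$u'(y-\xi)\le m(y)\le u'(K-z_0)\quad\text{for }y\in[K,\tilde y].\tag{11}$$

**Step 4: The policy above $\tilde y$.** Investment $L$ produces output in $[K,L)\subset[K,\tilde y]$. By (7) and (11), $Y_m(L)<\tilde y$.

Put $\Delta=\tilde y-h(\tilde y)>0$. Since $x-h(x)$ is increasing on $[K,\infty)$, we have $h(\bar y+\Delta)\le\bar y$ for all $\bar y\ge\tilde y$.

Suppose the policy has been defined on $(0,\bar y]$, where $\bar y\ge\tilde y$, with $m$ bounded on $[K,\bar y]$. Investment in $[L,\bar y+\Delta]$ produces output in $[K,\bar y]$. So $Qm$ and $Y_m$ are already determined on $[L,\bar y+\Delta]$, and are continuous there.

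For $y\in(\bar y,\bar y+\Delta]$, we have $Y_m(L)<y<Y_m(y)$. Let $x(y)$ be the smallest solution of $Y_m(x)=y$ in $(L,y)$. This extension is Borel and interior, satisfies (RE), and keeps $m$ bounded on $[K,\bar y+\Delta]$.

By induction, we obtain a Ramsey-Euler policy on $\mathbb R_+$. It satisfies $\int_{J_1}(m-m^*)=M_1>0$, so it is not optimal. Different values of $M_1$ give different policies. This completes the proof of Theorem 1. ■

## 5 Non-optimal Policies under Truncation and Discretization

Uniqueness in Theorem 1 depends on two features that are often given up in applications: (RE) is imposed at all output levels, and the shock has a density.

No feasible process leaves $[0,K]$, so it is tempting to take this interval as the state space. Uniqueness is then lost for every shock distribution allowed by (D).

**Proposition 1.** *Assume (D). There is a continuum of interior consumption functions on $[0,K]$ that differ from $c^*$ and satisfy (RE) on $(0,K]$.*

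**Proof.** Apply Steps 1-3 of Section 4.4 with $\tilde y=K$ and any $\xi\in(x^*(K),K)$. Inequality (7) is used only in Step 4. ■

With finitely many shocks, a singularity no longer excludes a band of investment levels.

**Proposition 2.** *Assume (U.3). Let $I$ be finite, and let $f(x,r)$ be strictly increasing in $r$ for $x>0$. Let $p$ be the probability of the largest shock $b$, and let $K$ be the positive fixed point of $h=f(\cdot,b)$. If*
$$\rho p\,h'(K)^{1-\gamma}<1,\tag{12}$$
*there is a non-optimal Ramsey-Euler policy.*

Since $h'(K)<1$, condition (12) is automatic when $\gamma\le1$. In the economy of Example 1, therefore, every finite shock distribution admits a non-optimal policy. For any $\gamma$, (12) holds for all discretizations of $F$ that assign a sufficiently small positive probability to $b$.

**Proof.** Put $c=c^*$ on the invariant interval $[0,K]$. Choose $\delta,\varepsilon\in(0,1)$ so small that $f(K+\delta,r)<K$ for $r\ne b$, and
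$$\kappa:=\rho p\,h'(K)\,[(1-\varepsilon)h'(K+\delta)]^{-\gamma}<1.$$
On $J=(K,K+\delta]$, we then have
$$Qm(x)=\rho p\,h'(x)m(h(x))+G_0(x).$$
Here $h(J)\subset J$, and $G_0$ is a bounded, continuous, non-increasing function determined by $c^*$.

Let $T=S\circ Q$ with floor $K$, and let $\bar m(y)=A(y-K)^{-\gamma}$. For $0<s\le\delta$ and $x=K+(1-\varepsilon)s$, concavity gives $Q\bar m(x)\le\kappa As^{-\gamma}+\sup G_0$. Together with (U.3), this shows that $T\bar m\le\bar m$ for large $A$.

By Tarski's theorem, $T$ has a non-increasing fixed point $m$ on $J$. By Lemma 3, $m$ is continuous and $m(y)\ge u'(y-K)$. Thus $Qm$ is continuous and $Qm(K+)=\infty$. Lemma 3(c) shows that $c=\varphi\circ m$ satisfies (RE) on $J$. Investment is non-decreasing and left-continuous on $(0,K+\delta]$.

We extend the policy in steps of length $\Delta=K+\delta-h(K+\delta)$. Suppose it satisfies (RE) on $(0,\bar y]$, where $\bar y\ge K+\delta$, with non-decreasing and left-continuous investment. Then $m$ is left-continuous and can only jump upward. Since $I$ is finite, $Y_m$ is determined and left-continuous on $(0,\bar y+\Delta]$, and can only jump downward.

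For $y\in(\bar y,\bar y+\Delta]$, we have $Y_m(x(\bar y))=\bar y<y<Y_m(y)$. Define
$$x(y)=\inf\{x\in[x(\bar y),y]:Y_m(x)\ge y\}.$$
The two continuity properties of $Y_m$ imply $x(y)<y$ and $Y_m(x(y))=y$.

The extended investment function is non-decreasing. If $y_n\uparrow y$, then $x(y_n)\uparrow x'\le x(y)$ and $Y_m(x')=y$, so $x'=x(y)$. Thus it is also left-continuous, and the induction continues. The resulting policy has $c(K+)=0$, and is not optimal. ■

## 6 Conclusion

For shocks with a regular density, a non-optimal Ramsey-Euler policy must have a singularity at one of two sustainable stocks. Under our assumptions on utility, two inequalities determine exactly when such a policy exists. When both fail, the equation by itself implies continuity, monotonicity and optimality. We have not characterized uniqueness for distributions that are neither regular nor finite, or for finite distributions that violate (12).

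## 7 Appendix

**Proof of Lemma 1.** We use the finite horizon policies, whose limit is discussed by Mitra and Roy (2017, Section 3.2). Put $c_0(y)=y$. Suppose $c_n$ is continuous, non-decreasing and positive on $\mathbb R_{++}$. Then $G_n=Q(u'\circ c_n)$ is finite, continuous and non-increasing, and $G_n(0+)=\infty$ by monotone convergence.

Hence $u'(y-x)=G_n(x)$ has a unique solution $x_{n+1}(y)\in(0,y)$. Put $c_{n+1}(y)=y-x_{n+1}(y)$. Both functions are non-decreasing, and therefore 1-Lipschitz.

If $0<\tilde c\le c_n$ and $u'(y-x)=Q(u'\circ\tilde c)(x)$, then $u'(y-x)\ge G_n(x)$, so $x\ge x_{n+1}(y)$. By induction, $c_{n+1}\le c_n$, and $c\le c_n$ for every Ramsey-Euler policy $c$.

Thus $c_n$ decreases, locally uniformly, to a function $c_\infty$ with $c^*\le c_\infty\le c_1$. This limit is interior, and has non-decreasing consumption and investment. It satisfies (RE) by dominated convergence, since $f'(x,r)\le h(x)/x$. So $c_\infty=c^*$. ■

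**Detail of Example 2.** Let $u=\ln$. If $c_n(y)\ge(1-\rho)y$ for all $y$, then $G_n(x)\le\rho/[(1-\rho)x]$, because $f'/f\le1/x$. This gives $c_{n+1}(y)\ge(1-\rho)y$. In the limit, $x^*(y)\le\rho y$. ■

**Proof of Lemma 2.** We follow the duality argument of Mitra and Roy (2017, Section 4), with Lemma 1 in place of monotonicity.

Fix $y_0>0$. All feasible processes from $y_0$ are bounded by some $\bar K$. By hypothesis, $D(\varepsilon)=\sup\{m(y):\varepsilon\le y\le\bar K\}$ is finite for each $\varepsilon\in(0,\bar K)$.

Let $(y_t,c_t,x_t)$ be generated by the policy, and put $p_t=\rho^tu'(c_t)$. By Lemma 1, $y_{t+1}\ge\ell(x^*(y_t))$. So each $y_t$ has a positive deterministic lower bound, and each $p_t$ is bounded.

For any feasible process $(\tilde y_t,\tilde c_t,\tilde x_t)$ from $y_0$, concavity and (RE) give
$$\rho^t[u(\tilde c_t)-u(c_t)]\le p_t(\tilde y_t-y_t)-p_t(\tilde x_t-x_t),$$
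$$Ep_{t+1}(\tilde y_{t+1}-y_{t+1})\le Ep_t(\tilde x_t-x_t).$$
Summing, we obtain
$$E\sum_{t=0}^n\rho^t[u(\tilde c_t)-u(c_t)]\le Ep_n(x_n-\tilde x_n).\tag{13}$$

Choose $\delta\in(0,y_0)$ with $\ell(\delta)>\delta$. Investing $\delta$ forever keeps consumption bounded away from zero. So (13) gives $\delta Ep_n\le C+Ep_nx_n$, with $C$ independent of $n$. Separating the events $y_n<\varepsilon$ and $y_n\ge\varepsilon$ gives
$$Ep_nx_n\le\varepsilon Ep_n+\rho^nD(\varepsilon)\bar K.$$
Taking $\varepsilon=\delta/2$ shows that $\sup_nEp_n<\infty$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ shows that $Ep_nx_n\to0$. Since utility is bounded above on feasible processes, (13) and monotone convergence establish optimality. ■

**Proof of Lemma 3.** Part (a) is immediate from the definition. Put
$$X(y)=\sup\big(\{z\}\cup\{x\in(z,y):G(x)>u'(y-x)\}\big).$$
As $x$ rises to $y$, $u'(y-x)$ increases strictly to infinity, while $G$ is non-increasing. So $X(y)<y$. Also $G(x)>u'(y-x)$ for $x<X(y)$, and $G(x)<u'(y-x)$ for $x>X(y)$.

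These inequalities give $SG(y)=u'(y-X(y))$, and they imply (c) and (d). Finally, $X$ is non-decreasing by its definition, and $y-X(y)$ is non-decreasing by (a). Hence $X$ is continuous. ■

**Proof of Corollary 1.** (i) By (4), the first inequality rules out (C.1). If (C.2) holds, then $L<\infty$ and $x^*(L)<K$. Next period's optimal consumption from $L$ is then below $K$, so
$$u'(L-K)>m^*(L)=Qm^*(x^*(L))\ge\rho u'(K)Ef'(K,r).$$
This contradicts the second hypothesis.

(ii) Put $y=\ell(x_1)<k$. If $x^*(y)>x_1$, next period's output surely exceeds $y$. Then (RE) gives $m^*(y)<m^*(y)\rho Ef'(x_1,r)\le m^*(y)$, which is impossible. Hence $c^*(k)\ge c^*(y)\ge\ell(x_1)-x_1$, and (C.1) follows. ■
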